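# Stable but never settled: channel turnover under optimistic swapping

Claude

*Autonomous unpublished manuscript*

## Abstract

In the CSM-MAB algorithm of Avner and Mannor, $N$ users learn the qualities of $K$ channels and swap channels by mutual consent, guided by UCB indices. Earlier analyses ask whether the network reaches some stable configuration. We ask whether it keeps one.

We prove that in every instance, almost surely, the prevailing stable configuration changes $O(\ln\ln T)$ times in $T$ rounds. When the users compete for the same $N-1$ good channels, the changes never stop, and even time-averaged rewards fail to converge. If the users rank the channels alike, the number of changes is $\Theta(\ln\ln T)$ when there is a spare channel and $\Theta(\log^* T)$ when there is none. For two users we find the exact asymptotics in every instance. Making exploratory swaps temporary restores convergence to a single stable configuration.

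## 1 Introduction

Users of a distributed radio network must learn which channels suit them while staying out of each other's way. Avner and Mannor [1, 2] proposed stability as the goal of such a network: no two users should wish to exchange channels. A network usually has many stable configurations, and a user may fare very differently in each. It therefore matters to her whether the network stays in one of them.

### 1.1 Swapping by consent

In the CSM-MAB algorithm of [1], users rank channels by their upper confidence bound (UCB) indices [4], and a swap takes place when both parties' indices favor it. A lone UCB learner can try a poor channel and return at once. A CSM-MAB user who does so gives up her channel, and its new holder need not give it back. She may have to wait until that user decides to explore.

### 1.2 The turnover question

We ask how often a network running CSM-MAB replaces one stable configuration by another.

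Consider two users and three channels, with expected rewards $0.9$, $0.5$ and $0.1$ for both. We show that the users hand the best channel back and forth forever. Whoever receives it in round $t$ keeps it, brief excursions aside, until round $t^{4+o(1)}$. Each tenure dwarfs the whole preceding history, so each user's average reward oscillates between $0.5$ and $0.9$.

Now delete the third channel, which no stable configuration uses. The handovers continue, but a tenure that starts in round $t$ lasts until round $e^{\Theta(t)}$.

Both time scales occur for every number of users, and no instance has turnover of a higher order than the first.

### 1.3 Previous work

The closest works are [1], its journal version [2], and the narrowband variant of Darak and Hanawal [3]. They state that at late times the network is in some stable configuration with high probability. The simulations in [1] show moves between stable configurations, but none of these papers determines whether such moves end. Their analyses rest on Lemma 1 of [1], which does not hold as stated (Section 4.5), and we do not use it.

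Logarithmic regret is known for UCB learners in two-sided markets [5] and in housing markets [6]. In the centralized algorithm of [6], a platform recomputes the allocation from fixed endowments in every round. In CSM-MAB, the outcome of one round is the endowment of the next.

For a single UCB learner, sample counts obey deterministic limit laws [7, 8, 9, 10], although exploration recurs forever [11]. We borrow the pathwise treatment of the index from Cowan and Katehakis [7] and Fan and Glynn [8]. Divergence of empirical frequencies through ever longer runs goes back to Shapley's example for fictitious play [12], where the runs grow geometrically. To our knowledge, neither of the turnover laws proved here has appeared before.

## 2 Model and formulation

### 2.1 System and users

There are $N\ge2$ users and $K\ge N$ channels. The samples of user $n$ on channel $k$ are independent Bernoulli variables with mean $\mu_{n,k}$. We assume that each user's means are distinct, and write them in order as $\mu_n^{(1)}>\dots>\mu_n^{(K)}$. Let $\Delta>0$ be the smallest difference between two means of the same user, and let $P_n$ be the set of user $n$'s best $N-1$ channels. The words "prefer", "best" and "worst" always refer to the true means.

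A *configuration* $a$ assigns distinct channels $a_n$ to the users.

### 2.2 Stable configurations

**Definition 1.** A configuration is *stable* if no two users each prefer the other's channel, and no user prefers a vacant channel to her own.

This is the stable marriage configuration of [1], with the condition on vacant channels added as in [3]. In a stable configuration, every user holds one of her best $N$ channels. If user $m$ holds her $N$-th best, then the other users occupy exactly $P_m$.

**Definition 2.** An instance has a *shortage* if all the sets $P_n$ equal one set $P$.

Rankings inside and outside $P$ are arbitrary. Examples are users with identical means, users with a common ranking, and two users with the same best channel. Under a shortage, every stable configuration has exactly one user outside $P$. We call her the *outsider*. She holds her $N$-th best channel.

### 2.3 Goal

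Let $a(t)$ be the configuration at the start of round $t$. We wish to count lasting changes and ignore brief excursions.

**Definition 3.** Round $t$ is *settled* if $a(\tau)=a(t)$ for all rounds $\tau\in[t-\ln^2t,\,t]$. The *home* $h(t)$ is the configuration of the last settled round up to $t$. A *relocation* occurs at $t$ if $h(t)\ne h(t-1)$. The number of relocations up to round $T$ is $R(T)$.

Our goal is to find the growth of $R(T)$. We also study two quantities that do not depend on the threshold $\ln^2 t$. The *share* of a configuration at time $T$ is the fraction of rounds $t\le T$ spent in it. The *average reward* of user $n$ is $\frac1T\sum_{t\le T}\mu_{n,a_n(t)}$.

## 3 The CSM-MAB algorithm

A round is one super frame of the protocol in [1, 2], and consists of $B=2K$ time slots. We begin after the start-up phase, in an arbitrary configuration.

Before round $t$, user $n$ has $s_{n,k}(t)$ samples of channel $k$, with empirical mean $\hat\mu_{n,k}(t)$. Her index for that channel is

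$$I_{n,k}(t)=\hat\mu_{n,k}(t)+\sqrt{\frac{f(t)}{s_{n,k}(t)}},\qquad f(t)=2\ln t+O(1).\tag{1}$$

The $O(1)$ term accounts for counting rounds instead of slots. An unsampled channel has index $+\infty$. Write $V_n(t)=I_{n,a_n(t)}(t)$ for the index of the channel she holds.

Round $t$ proceeds as follows.

1. Each user lists the channels whose index exceeds $V_n(t)$, and tosses a fresh coin with heads probability $1/K$. She raises a flag if her list is nonempty and the coin shows heads.
2. If exactly one user $n$ raises a flag, she is the initiator. A channel is available to her if it is vacant, or if its holder $m$ has $I_{m,a_n(t)}(t)\ge V_m(t)$. She moves to the available channel of highest index on her list, if there is one, swapping with its holder if it has one.
3. Each user $n$ collects at most $B$ samples, all from $a_n(t)$ or $a_n(t+1)$. If there is no initiator, every user collects at least one.

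Nobody moves to a channel of lower index:

$$I_{n,a_n(t+1)}(t)\ge V_n(t).\tag{2}$$

Call a round *idle* if all coins show tails, and a *turn of $n$* if only her coin shows heads. Each of these events has probability at least $p=\frac1K(1-\frac1K)^{N-1}$, independently of the past.

## 4 Analysis

Our first result holds in every instance.

**Theorem 1.** Almost surely:

(a) The first $T$ rounds contain $O(\ln T)$ moves and $O(\ln T)$ rounds with an unstable configuration. In all but $O(\ln^3T)$ of the first $T$ rounds, $a(t)=h(t)$. For large $t$, the home $h(t)$ is stable.

(b) $\displaystyle\limsup_{T\to\infty}\frac{R(T)}{\ln\ln T}\le\frac{NK}{\Delta}$.

For $K>N$, define

$$\gamma_n=\left(\frac{\mu_n^{(1)}-\mu_n^{(K)}}{\mu_n^{(N)}-\mu_n^{(K)}}\right)^2>1.$$

Let $\log^*T$ be the number of times $\ln$ must be applied to $T$ to obtain a value of at most $1$.

**Theorem 2.** Suppose there is a shortage. Almost surely:

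(a) At least two stable configurations have shares with upper limit $1$. Every configuration has a share with lower limit $0$. The average rewards of at least two users do not converge.

(b) If $K>N$, then $R(T)=\Theta(\ln\ln T)$, and
$$\liminf_{T\to\infty}\frac{R(T)}{\ln\ln T}\ge\frac1{\ln\max_n\gamma_n}.$$

(c) If $K=N$, then $R(T)\ge\log^*T-O(1)$. If the users also have a common ranking, then $R(T)=\Theta(\log^*T)$.

**Theorem 3.** Let $N=2$. If the users' best channels differ, then $R(T)$ is almost surely bounded. If they coincide, then almost surely the best channel changes hands at all but finitely many of the relocations $t_1<t_2<\cdots$. The average reward of user $n$ has lower limit $\mu_n^{(2)}$ and upper limit $\mu_n^{(1)}$. Moreover:

(a) If $K\ge3$ and user $n$ receives the best channel at $t_i$, then $t_{i+1}=t_i^{\gamma_n+o(1)}$. Hence
$$R(T)\sim\frac{2\ln\ln T}{\ln(\gamma_1\gamma_2)}.$$

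(b) If $K=2$, then $t_{i+1}=e^{\Theta(t_i)}$ and $R(T)=\log^*T+O(1)$.

For two users with means $(1,1-\Delta,0)$, the constant in Theorem 3(a) is asymptotic to $1/(2\Delta)$ as $\Delta\to0$. The dependence on $\Delta$ in Theorem 1(b) is therefore of the right order.

The lemmas below are proved in the appendices. All statements hold almost surely, and the meaning of "large" may depend on the sample path. A term $o(1)$ tends to zero as the earliest round under discussion tends to infinity, uniformly in the later rounds.

### 4.1 Indices, coins and settled rounds

**Lemma 1.** For all $n$ and $k$,
$$I_{n,k}(t)=\mu_{n,k}+(1+o(1))\sqrt{\frac{2\ln t}{s_{n,k}(t)}}.$$

In particular, every index eventually exceeds its mean. Call a user's move to a worse channel a *downgrade*. By (2) and Lemma 1, a downgrade of user $n$ into channel $k$ in round $t$ requires

$$s_{n,k}(t)\le(2+o(1))\frac{\ln t}{\Delta^2}.\tag{3}$$

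A set of rounds is *predictable* if the membership of each round is determined before its coins are tossed.

**Lemma 2.** (a) For large $T$, every interval $J\subseteq[1,T]$ of at least $\frac13\ln^2T$ rounds contains at least $p|J|/2$ idle rounds and a turn of every user.

(b) Fix a predictable set $A$ and a user $n$. If $A\cap[1,T]$ contains $O(\ln T)$ idle rounds, or $O(\ln T)$ turns of $n$, then $|A\cap[1,T]|=O(\ln T)$.

(c) If such a set satisfies $|A\cap[1,T]|=O(\ln T)$, then $|A\cap J|=o(\ln T)$, uniformly over intervals $J\subseteq[1,T]$ for which $A\cap J$ contains no turn of $n$.

**Lemma 3.** The first $T$ rounds contain $O(\ln T)$ moves, $O(\ln T)$ unstable rounds and $O(\ln^3T)$ unsettled rounds.

Thus every large round $t$ has a settled round within $O(\ln^3t)$ rounds on either side.

**Lemma 4.** Let $t$ be a large settled round and let $a=a(t)$. Then $a$ is stable, and for every user $n$:

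(a) $V_n(t)=\mu_{n,a_n}+o(1)$.

(b) If channel $k$ is vacant, or is held by a user who prefers $a_n$ to $k$, then $I_{n,k}(t)\le\mu_{n,a_n}+o(1)$.

### 4.2 Exploration and potential

A user can be led to a worse home only by using up exploration bonuses, and these grow back slowly. To measure this, define for $t\ge2$

$$\beta_{n,k}(t)=\min\left\{1,\sqrt{\frac{2\ln t}{s_{n,k}(t)}}\right\},\qquad
\Psi_n(t)=\sum_{k=1}^K\left(\tfrac12\ln\ln t-\beta_{n,k}(t)\right).$$

**Lemma 5.** The potential $\Psi_n$ is nondecreasing. For $\sigma\le\tau\le2\sigma$,
$$\min\{V_n(\sigma),1\}-V_n(\tau)\le\Psi_n(\tau)-\Psi_n(\sigma)+o(1).$$

### 4.3 Proof of Theorem 1

Part (a) follows from Lemmas 3 and 4.

For (b), consider a relocation at a large round $\tau$, and let $\sigma$ be the preceding settled round. Then $\tau\le2\sigma$. By Lemmas 4(a) and 5,
$$\mu_{n,a_n(\sigma)}-\mu_{n,a_n(\tau)}\le\Psi_n(\tau)-\Psi_n(\sigma)+o(1).$$
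If the left side is positive, call it a loss of user $n$. A loss is at least $\Delta$, so it is at most $(1+o(1))(\Psi_n(\tau)-\Psi_n(\sigma))$.

The intervals $(\sigma,\tau]$ of different relocations are disjoint. Hence the losses of user $n$ at the relocations in $(t,T]$ sum to at most
$$(1+o(1))\bigl(\Psi_n(T)-\Psi_n(\lceil t/2\rceil)\bigr)\le(1+o(1))\,K\left(\tfrac12(\ln\ln T-\ln\ln t)+1\right).$$
Her total gain exceeds her total loss by at most $1$. Every relocation gives some user a gain or a loss of at least $\Delta$. Summing over users,

$$R(T)-R(t)\le(1+o(1))\frac{NK}{\Delta}\bigl(\ln\ln T-\ln\ln t+3\bigr).\tag{4}$$

Letting $T\to\infty$ and then $t\to\infty$ proves (b). ∎

**Corollary 1.** Fix $r>1$. For every large $t$ there is a round $T\in[t,t^r]$ at which $h(T)$ has share $1-o(1)$.

*Proof.* By (4), the interval $[t,t^r]$ contains boundedly many relocations. So the home is constant on a subinterval $[u,T]$ with $T/u\to\infty$. Apply Theorem 1(a). ∎

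### 4.4 Protection and promotion

The lower bounds rest on three lemmas. The first limits how well a user knows her worst channel.

**Lemma 6.** If $K>N$ and $z$ is the worst channel of user $n$, then
$$s_{n,z}(t)\le\frac{(2+o(1))\ln t}{\bigl(\mu_n^{(N)}-\mu_n^{(K)}\bigr)^2}.$$

The second says that a user who has just been on her $N$-th best channel is, for a while, protected from exploring outside $P_m$. Set
$$\rho_m=\left(\frac{\mu_m^{(N-1)}-\mu_m^{(K)}}{\mu_m^{(N)}-\mu_m^{(K)}}\right)^2>1,$$
with $\rho_m=\infty$ if $K=N$.

**Lemma 7.** Fix $1<r<\rho_m$. Let $\sigma$ be a large settled round in which user $m$ holds her $N$-th best channel. Throughout $[\sigma,\sigma^r]$, each of her indices outside $P_m$ is smaller than each of her indices in $P_m$. In particular, she makes no move out of $P_m$ in this interval.

The third says that other users' exploration must let her into $P_m$.

**Lemma 8.** Let $t$ be a large settled round in which user $m$ holds her $N$-th best channel. Let $T$ be the first later round in which she holds a channel of $P_m$. Then $T<\infty$, and for every user $l\ne m$ and channel $z\notin P_m$,
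$$\ln T\le\left(\tfrac12+o(1)\right)\bigl(\mu_l^{(1)}-\mu_{l,z}\bigr)^2\,s_{l,z}(t).$$
For fixed $1<r<\rho_m$, she remains in $P_m$ throughout $[T,T^r]$. A relocation occurs in $[T,2T]$.

### 4.5 Proof of Theorem 2

Lemma 8 applies to the outsider of every large settled round. So there are infinitely many relocations $t_1<t_2<\cdots$.

**Part (a).** There are finitely many configurations, so by Corollary 1 some stable configuration $a$ has a share with upper limit $1$. It occurs in infinitely many settled rounds. Let $m$ be its outsider.

Lemma 8 gives arbitrarily late intervals $[2T,T^r]$ on which the home places $m$ in $P$. Apply Corollary 1 inside these intervals, with a smaller exponent. We obtain a stable configuration $a'$ with $a'_m\in P$ whose share also has upper limit $1$.

Shares sum to $1$, so every share has lower limit $0$. The outsiders of $a$ and $a'$ are different users. For each of them, the average reward has two different limit points.

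**Part (b).** Apply Lemma 8 at $t=t_i$, with any $l\ne m$ and with $z$ the worst channel of $l$. This channel lies outside $P$. By Lemma 6,
$$\ln t_{i+1}\le(\gamma_l+o(1))\ln t_i.\tag{5}$$
Taking logarithms and summing gives the lower bound. The upper bound is Theorem 1(b).

**Part (c), lower bound.** Since $s_{l,z}(t)\le Bt$, Lemma 8 gives, for large $i$,
$$t_{i+1}\le e^{Bt_i}.\tag{6}$$
The numbers $u_i=2Bt_i$ eventually satisfy $u_{i+1}\le e^{u_i}$. Hence $R(T)\ge\log^*T-O(1)$.

**Part (c), upper bound.** Suppose $K=N$ and the ranking is common. Every move is then a swap. Fix a large $t$ and let $T=\lfloor\exp(t^{1/4})\rfloor$. We show that $R(T)-R(t)$ is bounded.

Divide $[t,T]$ into maximal intervals of constant configuration, and call such an interval *long* if it has at least $\sqrt t$ rounds. By Lemma 3 there are $O(t^{1/4})$ intervals. Those that are not long therefore contain fewer than $t$ rounds in total.

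By Lemma 2(a), before the last round of a long interval each user collects $\Omega(\sqrt t)$ samples of the channel she holds. Since $\ln T\le t^{1/4}$, inequality (3) prevents her from downgrading into that channel from then until $T$.

Consider two consecutive long intervals. Let $k$ be the worst channel involved in any of the swaps leading from the first to the second, and let $n$ hold $k$ in the second. The last swap involving $k$ gave it to $n$. By the choice of $k$, she gave up a better channel, so this was a downgrade. Hence $n$ held $k$ in no earlier long interval.

Each long interval thus contains a new user–channel pair, so there are at most $N^2$ long intervals. Each contains at most one relocation. The remaining rounds form at most $N^2+1$ intervals, each contained in some $[u,2u]$ with $u\ge t$. By (4), each of these contains boundedly many relocations. So $R(T)-R(t)$ is bounded by a constant depending only on $N$ and $\Delta$.

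Finally, $T^{1/8}\ge\exp(t^{1/8})$ for large $t$. Iterating $t\mapsto T$ therefore passes any horizon $H$ within $\log^*H+O(1)$ steps. ∎

**Remark.** The potential in [1] sums, over users, the number of channels a user prefers to her own. Lemma 1 of [1] bounds the probability of an increase at a late time $t$ by $2t^{-4}$, which would allow only finitely many increases. With a common ranking and $K>N$, however, the minimizers of this potential are exactly the stable configurations. By Lemmas 1 and 4(b), the worst channel is sampled infinitely often. The network therefore leaves the set of minimizers infinitely often, and the potential increases each time.

Our results do not contradict the conclusion of [1] that the network is probably in some stable configuration at a late time. Theorem 1(a) is a quantitative, time-averaged form of it.

### 4.6 Proof of Theorem 3

Suppose the best channels differ. If a user lacks her best channel in a stable configuration, the other user must hold it. That user then lacks her own best channel, which the first must hold, and both would gain by swapping. So there is only one stable configuration, and $R(T)$ is bounded by Theorem 1(a).

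Suppose the best channels coincide. There is a shortage, and there are exactly two stable configurations. By Theorem 2, the home eventually alternates between them. Let user $n$ receive the best channel at $t_i$. Lemma 7, applied at the preceding settled round, gives
$$t_{i+1}\ge t_i^{\,r-o(1)}\qquad\text{for every fixed }1<r<\rho_n.\tag{7}$$
Thus $t_{i+1}/t_i\to\infty$. Together with Theorem 1(a), this gives the stated limits of the average rewards.

If $K\ge3$, then $\rho_n=\gamma_n$, and (5) holds with $l=n$. So (5) and (7) give $t_{i+1}=t_i^{\gamma_n+o(1)}$. It follows that $\ln\ln t_{i+2}-\ln\ln t_i\to\ln(\gamma_1\gamma_2)$, which proves (a).

If $K=2$, user $n$ held the worse channel in all but $o(t_i)$ of the rounds before $t_i$. By Lemma 2(a), she has at least $pt_i/3$ samples of it. She must downgrade into it before $t_{i+1}$, so (3) gives $\ln t_{i+1}\ge ct_i$ with $c=p\Delta^2/9$. The numbers $u_i=ct_i/2$ eventually satisfy $u_{i+1}\ge e^{u_i}$, so $R(T)\le\log^*T+O(1)$. Inequality (6) gives the matching bounds. ∎

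### 4.7 Restoring convergence

The turnover disappears if uncertain moves are treated as loans. We use the standard test of separated confidence intervals, as in [6]. Let $L_{n,k}(t)$ be the index (1) with the square root subtracted instead of added, and $-\infty$ for an unsampled channel.

Moves are agreed exactly as before, but each round has two extra slots. In the first, each mover samples her new channel $k$. In the second, she signals whether $L_{n,k}(t)>V_n(t)$. The move is permanent if every mover signals yes. Otherwise it is a *loan*, and is undone at the end of the round.

**Proposition 1.** With this modification, in every instance, $a(t)$ is almost surely equal to one stable configuration for all large $t$. The first $T$ rounds contain $O(\ln T)$ loans.

*Proof.* Lemmas 1 and 2 still hold, and the proof of Lemma 1 also gives $L_{n,k}(t)<\mu_{n,k}$ for large $t$. Every late permanent move therefore strictly benefits each mover, so there are finitely many. Let $a$ be the final configuration. The samples from idle rounds give $V_n(t)\to\mu_{n,a_n}$.

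In every late loan, some mover $n$ and her new channel $k$ satisfy $L_{n,k}(t)\le V_n(t)\le I_{n,k}(t)$. This interval also contains $\mu_{n,k}$, so its length is at least $\Delta-o(1)$. Hence $s_{n,k}(t)=O(\ln t)$. The loan increases this counter, so there are $O(\ln T)$ loans up to round $T$.

Suppose $a$ is unstable, and let $n$ be a user who witnesses this. Indices exceed means, and each $V_l(t)$ tends to $\mu_{l,a_l}$. So every late turn of $n$ produces a move, which must be a loan. This gives linearly many loans, a contradiction. ∎

## 5 Discussion

A network running CSM-MAB is stable in almost every round, yet under a shortage it has no long-run allocation. Its turnover is governed by how long a user's evidence against her poor channels remains convincing. A channel sampled only for exploration has $O(\ln t)$ samples and tempts her again by round $t^{O(1)}$. A channel on which she has spent most of her history has $\Theta(t)$ samples and tempts her again only at round $e^{\Theta(t)}$. On either scale, a simulation of ordinary length can look as though it has converged.

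Theorem 1 and Proposition 1 cover all instances, and Theorem 3 covers all two-user instances. For three or more users, our lower bounds assume a shortage. We do not know whether a spare channel and one contested best channel always suffice to prevent convergence.

# Appendices

## A Proof of Lemma 1

Generate the samples of each user–channel pair in advance. By the law of the iterated logarithm, there is an almost surely finite $C$ such that the mean of the first $s$ samples is within $C\sqrt{\ln\ln(s+16)/s}$ of its expectation, for all pairs and all $s\ge1$. Since $s_{n,k}(t)\le Bt$, this error is $o\bigl(\sqrt{\ln t/s_{n,k}(t)}\bigr)$. Substitute into (1). For an unsampled channel, both sides are infinite. ∎

## B Proof of Lemma 2

By Hoeffding's inequality and a union bound over intervals, (a) fails at $T$ with probability at most $(N+1)T^2\exp(-p^2\ln^2T/6)$. This is summable, so the Borel–Cantelli lemma applies.

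The coins tossed in successive rounds of a predictable set form an i.i.d. sequence. If the set is finite, extend the sequence with fresh coins. By the strong law, the first $j$ terms contain $qj+o(j)$ idle rounds for some $q\ge p$, and $pj+o(j)$ turns of $n$. This gives (b). It also shows that any run without a turn of $n$ among the first $j$ terms has length $o(j)$, which gives (c). ∎

## C Proof of Lemma 3

Let $A$ be the predictable set of rounds $t$ in which some user holds a channel that she has sampled at most $3\ln t/\Delta^2$ times. Each idle round of $A\cap[1,T]$ increases one of the $NK$ counters from a value of at most $3\ln T/\Delta^2$. There are thus $O(\ln T)$ such rounds, and Lemma 2(b) gives $|A\cap[1,T]|=O(\ln T)$.

By (3), a downgrade in a large round $t$ implies $t+1\in A$. So there are $O(\ln T)$ downgrades. A user can make at most $K-1$ consecutive moves without a downgrade, so there are $O(\ln T)$ moves. Each unsettled round up to $T$ follows a move by at most $\ln^2T$ rounds, so there are $O(\ln^3T)$ unsettled rounds.

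Let $A_n$ be the predictable set of rounds outside $A$ in which user $n$ prefers a vacant channel, or belongs to a pair who prefer each other's channels. In a large round outside $A$, Lemma 1 gives $V_l(t)<\mu_{l,a_l(t)}+\Delta$ for every user $l$. So every channel that a user prefers to her own has a strictly higher index than her own. Every late turn of $n$ in $A_n$ therefore produces a move. By Lemma 2(b), $|A_n\cap[1,T]|=O(\ln T)$.

Every unstable round lies in $A$ or in some $A_n$. ∎

## D Proof of Lemma 4

Split the rounds of $[t-\ln^2t,\,t)$ into two consecutive intervals, each with at least $\frac13\ln^2t$ rounds. No move occurs in either. By Lemma 2(a), the first gives every user $\Omega(\ln^2t)$ samples of her channel. By Lemma 1, $V_l(\tau)=\mu_{l,a_l}+o(1)$ for every user $l$, both for $\tau$ in the second interval and for $\tau=t$. This proves (a).

The second interval contains a turn $\tau$ of $n$. Let $k$ be as in (b). If $k$ has a holder $l$, then
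$$I_{l,a_n}(\tau)>\mu_{l,a_n}\ge\mu_{l,k}+\Delta>V_l(\tau).$$
So $k$ is available to $n$, whether or not it is vacant. Since no move occurs, $I_{n,k}(\tau)\le V_n(\tau)$. The count $s_{n,k}$ does not change between $\tau$ and $t$, and $\ln\tau\sim\ln t$. Lemma 1 now gives (b).

If $a$ were unstable, some pair $n,k$ as in (b) would have $I_{n,k}(t)>\mu_{n,k}\ge\mu_{n,a_n}+\Delta$. This contradicts (b). ∎

## E Proof of Lemma 5

Drop the subscript $n$. For a fixed count, $\beta_k$ is a function of $u=\ln\ln t$ of the form $\min\{1,ce^{u/2}\}$, whose slope is at most $\frac12$. Increasing the count cannot increase $\beta_k$. So each summand of $\Psi$ is nondecreasing. Since $\ln\ln\tau-\ln\ln\sigma=o(1)$, it follows that
$$\beta_k(\tau)-o(1)\le\beta_k(t)\le\beta_k(\sigma)+o(1)\qquad(\sigma\le t\le\tau).\tag{8}$$
Lemma 1 gives
$$\min\{I_k(t),1\}-o(1)\le\mu_k+\beta_k(t)\le I_k(t)+o(1).\tag{9}$$

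Take any $y$ with $V(\tau)<y\le\min\{V(\sigma),1\}$. There is a round $t\in[\sigma,\tau)$ with $V(t)\ge y>V(t+1)$. Let $k$ be the channel held at $t+1$. By (2), $I_k(t)\ge y>I_k(t+1)$. By (8) and (9),
$$y\in\bigl[\mu_k+\beta_k(\tau)-\eta,\ \mu_k+\beta_k(\sigma)+\eta\bigr],$$
where $\eta=o(1)$ does not depend on $y$ or $k$. By (8), we may choose $\eta$ so that all $K$ of these intervals are nonempty. They cover every such $y$, and their total length is
$$\sum_k\bigl(\beta_k(\sigma)-\beta_k(\tau)\bigr)+2K\eta=\Psi(\tau)-\Psi(\sigma)+o(1).\qquad∎$$

## F Proof of Lemma 6

Let $A$ be the predictable set of rounds in which user $n$ holds none of her best $N$ channels. In such a round one of these channels is vacant, so the round is unstable. Hence $|A\cap[1,T]|=O(\ln T)$.

Let $\tau\in A$ be large. By Lemma 2(c), there is a round $\sigma<\tau$ with $\tau-\sigma=o(\ln\tau)$ that lies outside $A$ or is a turn of $n$. We claim that
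$$I_{n,a_n(\sigma+1)}(\sigma)>\mu_n^{(N)}.$$
If $\sigma\notin A$, this follows from (2). Otherwise, $\sigma$ is her turn, and she ends it on a channel whose index is at least that of every vacant channel. One of the vacant channels is among her best $N$, and the claim follows.

Between $\sigma$ and $\tau$, each count grows by $o(\ln\tau)$. The function $x\mapsto\min\{1,\sqrt{2/x}\}$ is Lipschitz and $\ln\sigma\sim\ln\tau$, so each $\beta_{n,k}$ changes by $o(1)$. By (9), $V_n(\sigma+1)\ge\mu_n^{(N)}-o(1)$. Lemma 5, applied from $\sigma+1$ to $\tau$, then gives $V_n(\tau)\ge\mu_n^{(N)}-o(1)$.

Every round in which she holds $z$ lies in $A$. So Lemma 1 gives the stated bound at every such large round. Between the last such round and $t$, she collects at most $B$ further samples of $z$. ∎

## G Proof of Lemma 7

The configuration $a(\sigma)$ is stable, so the other users occupy $P_m$. Every channel $k\notin P_m$ is therefore vacant or held by $m$. By Lemma 4, $I_{m,k}(\sigma)\le\mu_m^{(N)}+o(1)$.

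Counts never decrease. For $\tau\in[\sigma,\sigma^r]$, Lemma 1 thus gives
$$I_{m,k}(\tau)\le\mu_{m,k}+\sqrt r\,\bigl(\mu_m^{(N)}-\mu_{m,k}\bigr)+o(1)\le\mu_m^{(K)}+\sqrt r\,\bigl(\mu_m^{(N)}-\mu_m^{(K)}\bigr)+o(1).$$
Since $r<\rho_m$, the right side is below $\mu_m^{(N-1)}$ for large $\sigma$. Every index in $P_m$ exceeds $\mu_m^{(N-1)}$. The last assertion follows from (2). ∎

## H Proof of Lemma 8

Fix any finite $T'$ with $t<T'\le T$. In every settled round of $[t,T')$, the configuration is stable and $m$ is outside $P_m$, so she holds her $N$-th best channel. Every round $\tau\in[t,T')$ is at most $O(\ln^3\tau)$ rounds after such a round. By Lemma 7, her indices in $P_m$ exceed all her other indices throughout $[t,T')$.

Let $A$ be the predictable set of rounds in which $m$ is outside $P_m$ and some channel of $P_m$ is vacant. These rounds are unstable, so Lemma 2(c) applies to $A$. A turn of $m$ in $A\cap[t,T'-1)$ would put her in $P_m$ before round $T$. There is thus no such turn, and
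$$|A\cap[t,T')|=o(\ln T').$$

If user $l$ holds $z$ in a round of $[t,T')$, then both $l$ and $m$ are outside $P_m$. The other $N-2$ users cannot fill $P_m$, so that round belongs to $A$. Let $\sigma\ge t$ be the last settled round before $T'$. Then
$$s_{l,z}(\sigma)\le s_{l,z}(t)+2B\,|A\cap[t,T')|=s_{l,z}(t)+o(\ln T').\tag{10}$$

In round $\sigma$, user $l$ holds a channel of $P_m$. Channel $z$ is vacant or is held by $m$, who prefers the channel of $l$. Stability gives $g:=\mu_l^{(1)}-\mu_{l,z}\ge\Delta$, and Lemma 4(b) gives $I_{l,z}(\sigma)\le\mu_l^{(1)}+o(1)$. Since $\ln\sigma\sim\ln T'$, Lemma 1 yields
$$s_{l,z}(\sigma)\ge(2-o(1))\frac{\ln T'}{g^2}.\tag{11}$$

Together, (10) and (11) give $\ln T'\le(\frac12+o(1))\,g^2s_{l,z}(t)$, uniformly in $T'$. Hence $T$ is finite and satisfies this bound.

Finally, take $T'=T$ and choose $r<r'<\rho_m$. For large $t$ we have $\sigma^{r'}\ge T^r$, so Lemma 7 keeps $m$ in $P_m$ throughout $[T,T^r]$. The first settled round from $T$ on occurs by round $2T$. It places $m$ in $P_m$, while the previous home $a(\sigma)$ does not, so it is a relocation. ∎
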